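\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{geometry,setspace}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\hat{\Omega}_T}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\onehalfspacing

\title{A Short Proof of the Wald Statistic Expansion\\ for Lugsail Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandwidth rules for testing with serially dependent data are derived from an expansion of the distribution of the Wald statistic. Kurtz-Garcia and Flegal recently stated such an expansion for lugsail kernels, both for the statistic and for its fixed-smoothing limit. We give a short, self-contained proof of both parts. To the order required, the distribution depends on the variance estimator only through its mean and covariance, so the second-order coefficient can be read off from Hotelling's $T^2$. A regression of the residuals on the sample mean supplies the independence that this comparison needs. The argument allows indefinite estimates, and it shows how power depends on the direction of the alternative.
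\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A test about the mean of a stationary vector process must account for serial correlation. If $\Gamma(h)$ denotes the autocovariance at lag $h$, the relevant scale is the long run variance (LRV)
\[
\Omega=\sum_{h=-\infty}^{\infty}\Gamma(h).
\]
From $T$ observations it is usually estimated by summing sample autocovariances with weights $\kappa(h/(bT))$, where $\kappa$ is a kernel and $b$ a bandwidth \citep{parzen,andrews}. The classical kernels underestimate $\Omega$ under positive correlation. The lugsail kernels of \citet{vats} counter this bias, at the price that the estimate can be indefinite.

The choice of $\kappa$ and $b$ affects the Wald statistic in ways that its $\chi^2$ limit does not show. The fixed-smoothing limit of \citet{kiefer} retains part of the effect, and higher-order expansions quantify the rest. For a scalar Gaussian series, \citet{velasco} obtain Edgeworth expansions from characteristic functions, \citet{jansson04} and \citet{spj} bound the error of the fixed-smoothing approximation, and \citet{zhang} find its leading term by expanding Gaussian densities. \citet{sun} treats several restrictions with positive semi-definite kernels, and \citet{lazarus} use these expansions to derive a size-power frontier.

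Our subject is the extension to lugsail kernels in Theorem~2 of \citet{kgf}, on which their bandwidth rule rests. Their proof follows \citet{sun}, and these two papers are the work closest to ours. It replaces the sample mean by the generalized least squares (GLS) estimator, as in \citet{spj}, and bounds the resulting change in distribution. It then differentiates a function of the inverse LRV estimator twice and averages the Hessian using commutation matrices and fourth moments on the sphere. The fixed-smoothing limit needs a separate argument, based on Fourier integrals and the moments of a Schur complement.

We simplify the proof in three ways. First, the Hessian is never computed. Its contribution is the variance of the estimator times a constant that is the same for every estimator with the relevant covariance structure. For a Wishart matrix that constant follows from the exact distribution of \citet{hotelling}. Second, we regress the residuals on the sample mean. This moves the LRV estimator by $O(T^{-1})$ and makes it independent of the mean, so GLS is not needed. Third, the fixed-smoothing limit follows from the white noise case of the same calculation. The bias and variance formulas that we use are proved here as well.

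Several ingredients are classical. Expanding a conditional probability in an independent variance estimate is the method of \citet{welch} and \citet{james}. Matching an estimator with a $\chi^2$ or Wishart variable is the idea of equivalent degrees of freedom, which also underlies the $F$ approximation of \citet{sun}; here it serves to determine a coefficient exactly. Our treatment of the kernel bias is that of \citet{parzen}.

Section~\ref{sec:model} describes the testing problem, and Section~\ref{sec:estimators} collects the properties of the estimator. Section~\ref{sec:limiting} states the expansion and compares it with the original formulation. Appendices~\ref{app:sums}--\ref{app:main} contain the whole proof for the kernels used in practice. Appendix~\ref{app:tails} extends one lemma to kernels with irregular tails.

\section{Model, Assumptions, and Test}\label{sec:model}

As in \citet{kgf}, the expansion concerns the Gaussian location model. We observe $y_1,\dots,y_T$ with mean $\theta$ and test the $d$ restrictions $R\theta=R\theta_0$. Put $u_t=R(y_t-\theta)$ and $\Gamma(h)=E[u_tu_{t-h}']$. Throughout, $q$ is a positive integer, $I$ is the $d\times d$ identity, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

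\begin{assumption}\label{as:process}
The sequence $u_t$ is stationary and Gaussian, $\sum_h|h|^q\|\Gamma(h)\|<\infty$, and $\Omega$ is positive definite.
\end{assumption}

Given an LRV estimator $\Oh$, the Wald statistic is
\[
F_{OLS}=T\,[R(\bar y-\theta_0)]'\,\Oh^{-1}\,[R(\bar y-\theta_0)]/d .
\]
Such a quadratic form is set to $+\infty$ when the matrix is singular. We write $P_\delta$ for probability under the local alternative $R(\theta-\theta_0)=T^{-1/2}\Omega^{1/2}\delta$, where $\delta\in\mathbb R^d$. The noncentrality is $\lambda=\|\delta\|^2$, and $G_{d,\lambda}$ is the noncentral $\chi^2_d$ distribution function, with $G_d=G_{d,0}$. The dependence in the data enters through
\[
H_q=\sum_h|h|^q\,\Gamma(h),\qquad w_q=d^{-1}\tr(H_q\Omega^{-1}).
\]

\section{Estimators}\label{sec:estimators}

\subsection{Lugsail Kernels}

A \emph{mother kernel} is an even, continuous, piecewise smooth function $\kappa^*:\mathbb R\to[-1,1]$ with $\kappa^*(0)=1$ that is square integrable, has a nonnegative Fourier transform, and makes $\int_0^\infty x\kappa^*(x)\,dx$ converge. The convergence may be conditional, as it is for the quadratic spectral kernel. The class $\mathscr K_2$ of \emph{lugsail kernels} consists of the functions
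\[
\kappa(x)=\frac{\kappa^*(x)-c\,\kappa^*(rx)}{1-c},\qquad 0\le c<1,\quad r\ge1 .
\]
Their relevant constants are
\[
c_1=\int_{-\infty}^\infty\kappa(x)\,dx,\qquad
c_2=\int_{-\infty}^\infty\kappa(x)^2\,dx,\qquad
g_q=\lim_{x\to0}\frac{1-\kappa(x)}{|x|^q},
\]
where the first integral converges by Dirichlet's test and $g_q$ may have either sign.

\begin{assumption}\label{as:kernel}
The kernel $\kappa$ belongs to $\mathscr K_2$ and $g_q$ exists and is finite. In addition, either (i) $|\kappa(x)|\le\bar\kappa(|x|)$ for a bounded, nonincreasing, integrable function $\bar\kappa$, or (ii) $(1-\kappa^*(x))/|x|^q$ also has a finite limit at zero.
\end{assumption}

Case (ii) covers every kernel in $\mathscr K_2$ when $q$ is the characteristic exponent of its mother kernel. This is the convention in Table~2 of \citet{kgf}, under which a zero lugsail kernel has $g_q=0$. Case (i) is the envelope condition of \citet{jansson02}. It holds for all Bartlett, Parzen, and quadratic spectral lugsails, and it lets a zero lugsail kernel use its own larger exponent. For a kernel that is flat at the origin, $q$ is then limited only by Assumption~\ref{as:process}.

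\subsection{Centered Errors}

Unless stated otherwise, limits are taken as $b\to0$ and $bT\to\infty$. We abbreviate
\[
M=bT,\qquad \kappa_h=\kappa(h/M),\qquad \eps=b+M^{-q},
\]
and we often use that $T^{-1}=b/M=o(\eps)$. Let $K$ be the $T\times T$ matrix with entries $\kappa_{t-s}/T$, let $\e=T^{-1/2}(1,\dots,1)'$, and let $\Pi$ be the orthogonal projection onto the complement of $\e$. If $U$ has rows $u_t'$ and $\hat u_t=u_t-\bar u$, the estimator is
\begin{equation}\label{eq:estimator}
\Oh=\sum_{t,s=1}^TK_{ts}\,\hat u_t\hat u_s'=U'AU,\qquad A=\Pi K\Pi .
\end{equation}
Since the residuals sum to zero, replacing $\kappa$ by its centered version leaves \eqref{eq:estimator} unchanged. We need four sums of kernel weights.

\begin{lemma}[Kernel Sums]\label{lem:sums}
Under Assumption~\ref{as:kernel},
\begin{align*}
\e'K\e&=c_1b+o(\eps), & \|K\|^2&=c_2b+o(\eps),\\
\|K\e\|^2&=o(\eps), & T^{-2}\sum_{t,s=1}^T(\kappa_{t-s+1}-\kappa_{t-s})^2&=o(\eps).
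\end{align*}
\end{lemma}

Under serial correlation the residuals are in general correlated with the sample mean. The next lemma shows that this has little effect on the estimator.

\begin{lemma}[Decoupling]\label{lem:decouple}
Under Assumption~\ref{as:process}, for any bounded kernel there is a symmetric random matrix $S$, independent of $\bar u$, such that $E\|\Oh-S\|^p=O(T^{-p})$ for every $p\ge1$.
\end{lemma}

\subsection{Bias and Variance}

Consider a sequence of symmetric random $d\times d$ matrices $W$, together with nonrandom symmetric matrices $J=O(\eps)$ and numbers $\tau=O(\eps)$. We say that $W$ has \emph{moments $(J,\tau)$ at scale $\eps$} if
\begin{equation}\label{eq:moments}
\begin{gathered}
EW=I-J+o(\eps),\qquad E\|W-I\|^3=o(\eps),\\
\Cov(W_{ij},W_{kl})=\tau\,(I_{ik}I_{jl}+I_{il}I_{jk})+o(\eps).
\end{gathered}
\end{equation}
This property is preserved when $W$ is changed by a symmetric matrix that is $o(\eps)$ in $L^3$.

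\begin{proposition}[Bias and Variance]\label{prop:moments}
Under Assumptions~\ref{as:process} and~\ref{as:kernel} with $\Omega=I$, the estimator $\Oh$ has moments $(c_1bI+M^{-q}g_qH_q,\;c_2b)$ at scale $\eps$.
\end{proposition}

\section{Limiting Behavior}\label{sec:limiting}

\subsection{Comparison with Hotelling's Statistic}

The covariance in \eqref{eq:moments} is that of a normalized Wishart matrix with $1/\tau$ degrees of freedom. This determines the distribution of the associated quadratic form up to $o(\eps)$. In the following result $\eps$ is any positive sequence tending to zero, and $W$ may be indefinite.

\begin{proposition}[Comparison]\label{prop:compare}
Fix $z>0$ and $\lambda\ge0$, and write $G=G_{d,\lambda}$. Let $W$ have moments $(J,\tau)$ at scale $\eps$, and let $X\sim N(\delta,I)$ be independent of $W$. Uniformly over $\|\delta\|^2=\lambda$,
\[
P(X'W^{-1}X\le z)=G(z)+\tau\left[z^2G''(z)-(d-1)zG'(z)\right]-L(J)+o(\eps),
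\]
where
\begin{equation}\label{eq:L}
L(J)=zG'(z)\frac{\tr J}{d}+G'_{d+4,\lambda}(z)\left(\delta'J\delta-\lambda\frac{\tr J}{d}\right).
\end{equation}
\end{proposition}

\subsection{Fixed-Smoothing and Finite Sample Distributions}

Let $B_d$ be a standard $d$-dimensional Brownian motion and $\tilde B_d(x)=B_d(x)-xB_d(1)$ its bridge. The fixed-smoothing random variable is defined by
\[
dF_\infty(d,b)=B_d(1)'Q_d(b)^{-1}B_d(1),\qquad
Q_d(b)=\int_0^1\!\!\int_0^1\kappa\Big(\frac{x-y}{b}\Big)\,d\tilde B_d(x)\,d\tilde B_d(y)',
\]
where the integral is the mean square limit of its Riemann sums. We also put
\[
c_{b,T}=d^{-1}\tr(\Omega_{FSB}\,\Omega^{-1}),\qquad \Omega_{FSB}=\sum_{|h|>bT}\Gamma(h).
\]
This agrees with the constant in Remark~3 of \citet{kgf}, where $\Omega_{FSB}$ is taken to be a multiple of $\Omega$.

\begin{theorem}\label{thm:main}
Fix $\kappa\in\mathscr K_2$, $z>0$, and $\lambda\ge0$.
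\begin{enumerate}
\item[(a)] As $b\to0$,
\[
P(dF_\infty(d,b)\le z)=G_d(z)+G_d''(z)z^2c_2b-G_d'(z)z[c_1+c_2(d-1)]b+o(b).
\]
\item[(b)] Suppose Assumptions~\ref{as:process} and~\ref{as:kernel} hold, $b\to0$, and $bT\to\infty$. If $\delta$ is uniform on the sphere $\|\delta\|^2=\lambda$ and independent of $\{u_t\}$, then
\begin{align*}
P_\delta(dF_{OLS}\le z)={}&G_{d,\lambda}(z)+G_{d,\lambda}''(z)z^2c_2b-G_{d,\lambda}'(z)z[c_1+c_2(d-1)]b\\
&-G_{d,\lambda}'(z)zc_{b,T}-(bT)^{-q}G_{d,\lambda}'(z)zg_qw_q+o(b)+o\big((bT)^{-q}\big).
\end{align*}
\item[(c)] For nonrandom $\delta$, the expansion in (b) holds uniformly on that sphere after adding
\begin{equation}\label{eq:direction}
-(bT)^{-q}\,G'_{d+4,\lambda}(z)\,g_q\left(\delta'\Omega^{-1/2}H_q\Omega^{-1/2}\delta-\lambda w_q\right)
\end{equation}
to the right side.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Parts (a) and (b) are the two parts of Theorem~2 in \citet{kgf}, with $\lambda$ in place of their $\delta^2$. The condition $bT\to\infty$ is imposed in their Lemma~4, and the summability in Assumption~\ref{as:process} is their Assumption~5(iii) at the exponent that defines $w_q$. We do not use their functional central limit assumption. Two features of the statement need comment.

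\begin{remark}[Direction of the Alternative]
\citet{kgf} describe the alternative in their theorem only by its noncentrality. Part (b) gives this the meaning it has in \citet{sun} and \citet{lazarus}, where the direction is uniform. By part (c), the same formula holds for each fixed $\delta$ under the null, when $d=1$, when $g_q=0$, or when $H_q$ is a multiple of $\Omega$. In particular, it holds in every direction for zero lugsail kernels. It does not hold for fixed $\delta$ in general. For example, \eqref{eq:direction} has exact order $(bT)^{-1}$ for the Bartlett kernel when $d=2$, $\delta=(1,0)'$, the first coordinate is white noise, and the second is an independent AR(1) process with positive coefficient.
\end{remark}

\begin{remark}[The Term $c_{b,T}$]
Assumption~\ref{as:process} gives
\begin{equation}\label{eq:fsb}
\|\Omega_{FSB}\|\le M^{-q}\sum_{|h|>M}|h|^q\|\Gamma(h)\|=o(M^{-q}).
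\end{equation}
The term containing $c_{b,T}$ is therefore within the remainder, and we display it to match the original statement. The theorem is equally true without it, or with the geometrically small AR(1) approximation that \citet{kgf} suggest.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:sums}}\label{app:sums}

\begin{proof}[Proof of Lemma~\ref{lem:sums} under Assumption~\ref{as:kernel}(i)]
With $h_x=\lfloor Mx\rfloor$, any sequence $f$ satisfies
\[
T^{-2}\sum_{t,s=1}^Tf(t-s)=b\int_{-\infty}^\infty(1-|h_x|/T)_+\,f(h_x)\,dx .
\]
For each $x$ we have $h_x/T\to0$, and both $\kappa_{h_x}$ and $\kappa_{h_x+1}$ tend to $\kappa(x)$. For $M\ge1$ they are dominated by $\bar\kappa((|x|-1)_+)$. Hence for $f(h)=\kappa_h$, $\kappa_h^2$, and $(\kappa_{h+1}-\kappa_h)^2$, the integral tends to $c_1$, $c_2$, and $0$, respectively. Each row sum of $K$ is bounded in absolute value by $b\int|\kappa_{h_x}|\,dx=O(b)$, so $\|K\e\|^2=O(b^2)$.
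\end{proof}

Kernels without an envelope are treated in Appendix~\ref{app:tails}.

\section{Proof of Lemma~\ref{lem:decouple} and Proposition~\ref{prop:moments}}

Replacing $u_t$ by $\Omega^{-1/2}u_t$, we assume from now on that $\Omega=I$. Let
\[
Z=\sqrt T\,\bar u=U'\e,\qquad N_t=\sum_{s=1}^T\Gamma(t-s)-I,\qquad \bar N=\frac1T\sum_{t=1}^TN_t .
\]
The lag $h$ is missing from the sum in $N_t$ for at most $|h|$ values of $t\in\{1,\dots,T\}$, so $\sum_t\|N_t\|\le\sum_h|h|\,\|\Gamma(h)\|$. Thus
\begin{equation}\label{eq:edge}
E[u_tZ']=T^{-1/2}(I+N_t),\qquad \sum_{t=1}^T\|N_t\|=O(1),\qquad V:=E[ZZ']=I+\bar N=I+O(T^{-1}).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
By \eqref{eq:edge}, the coefficient in the regression of $\hat u_t$ on $Z$ is $D_t=T^{-1/2}(N_t-\bar N)V^{-1}$, and $\sum_t\|D_t\|=O(T^{-1/2})$. The vectors $\hat u_t-D_tZ$ are jointly Gaussian with $Z$ and uncorrelated with it. Therefore
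\[
S=\sum_{t,s}K_{ts}(\hat u_t-D_tZ)(\hat u_s-D_sZ)'
\]
is independent of $Z$. With $\xi_t=\sum_sK_{ts}\hat u_s$,
\[
\Oh-S=\sum_t\left(D_tZ\xi_t'+\xi_tZ'D_t'\right)-\sum_{t,s}K_{ts}D_tZZ'D_s' .
\]
Each $\xi_t$ is a linear combination of $u_1,\dots,u_T$ with coefficients $O(T^{-1})$. Since $\Gamma$ is absolutely summable, $\xi_t$ is Gaussian with variance $O(T^{-1})$, uniformly in $t$. By the Minkowski and Cauchy--Schwarz inequalities, the first sum is $O(T^{-1})$ in $L^p$ and the second is $O(T^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
\emph{Mean.} Expanding $\Pi K\Pi$ gives
\[
\Oh=U'KU-U'K\e Z'-Z\e'KU+(\e'K\e)ZZ' .
\]
The first term has mean $\sum_h(1-|h|/T)_+\kappa_h\Gamma(h)=\sum_h\kappa_h\Gamma(h)+O(T^{-1})$. The entries of $K\e$ are $O(T^{-1/2})$, so by \eqref{eq:edge} each of the other three products has mean $(\e'K\e)I+O(T^{-1})$. Lemma~\ref{lem:sums} now gives
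\[
E\Oh=I-c_1bI-\sum_h(1-\kappa_h)\Gamma(h)+o(\eps).
\]
The ratio $(1-\kappa(x))/|x|^q$ is bounded, so $M^q\sum_h(1-\kappa_h)\Gamma(h)\to g_qH_q$ by dominated convergence.

\emph{Covariance.} Extend $A$ and $K$ by zero to arrays on $\mathbb Z^2$. Centered jointly Gaussian variables satisfy $\Cov(x_1x_2,x_3x_4)=E[x_1x_3]E[x_2x_4]+E[x_1x_4]E[x_2x_3]$ \citep{isserlis}. As $A$ is symmetric, the covariance of the $(i,j)$ and $(k,l)$ entries of $\Oh$ is
\begin{equation}\label{eq:cov}
\sum_{h,m}\left[\Gamma_{ik}(h)\Gamma_{jl}(m)+\Gamma_{il}(h)\Gamma_{jk}(m)\right]\rho(h,m),
\qquad \rho(h,m)=\sum_{t,s}A_{ts}A_{t-h,s-m}.
\end{equation}
Here $|\rho(h,m)|\le\|A\|^2\le\|K\|^2=O(\eps)$. From $K-A=\e\e'K+\Pi K\e\e'$ we get $\|K-A\|\le2\|K\e\|=o(\eps^{1/2})$. Shifting either index of $K$ by one also changes it by $o(\eps^{1/2})$ in norm: the interior contributes $o(\eps)$ to the squared norm by Lemma~\ref{lem:sums}, and the two edges contribute $O(T^{-1})$. Hence, for fixed $h$ and $m$,
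\[
\rho(h,m)=\|K\|^2+o(\eps)=c_2b+o(\eps).
\]
Apply dominated convergence to $(\rho(h,m)-c_2b)/\eps$ in \eqref{eq:cov} and use $\sum_h\Gamma(h)=I$. This gives the required covariance.

\emph{Third moment.} If $Y$ is a quadratic form in a centered Gaussian vector, then $Y-EY=\sum_j\mu_j(\zeta_j^2-1)$ with real $\mu_j$ and independent standard normal $\zeta_j$. Consequently
\begin{equation}\label{eq:fourth}
E(Y-EY)^4=3\Var(Y)^2+48\sum_j\mu_j^4\le15\Var(Y)^2 .
\end{equation}
The entries of $\Oh-I$ have mean and variance $O(\eps)$, so $E\|\Oh-I\|^3=O(\eps^{3/2})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compare} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
For a nonrandom symmetric matrix $\Sigma$, let $\Psi(\Sigma)=P(X'\Sigma^{-1}X\le z)$. If $\Sigma$ is positive definite and $\phi$ is the $N(0,I)$ density, then
\begin{equation}\label{eq:psi}
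\Psi(\Sigma)=\det(\Sigma)^{1/2}\int_{\|y\|^2\le z}\phi(\Sigma^{1/2}y-\delta)\,dy ,
\end{equation}
which is smooth in $(\Sigma,\delta)$. Let $\Psi_1$ and $\Psi_2$ be its linear and quadratic Taylor terms at $\Sigma=I$. There is a constant $C$, uniform over $\|\delta\|^2=\lambda$, such that
\[
|\Psi(I+\Delta)-G(z)-\Psi_1(\Delta)-\Psi_2(\Delta)|\le C\|\Delta\|^3
\]
for \emph{every} symmetric $\Delta$. For $\|\Delta\|\le1/2$ this is Taylor's theorem, and for $\|\Delta\|>1/2$ it follows from $0\le\Psi\le1$. Set $\Delta=W-I$ and take expectations. The products $\Delta_{ij}\Delta_{kl}$ have mean $\tau(I_{ik}I_{jl}+I_{il}I_{jk})+o(\eps)$, so by independence
\begin{equation}\label{eq:universal}
P(X'W^{-1}X\le z)=E\Psi(W)=G(z)-\Psi_1(J)+\gamma\tau+o(\eps),
\end{equation}
where $\gamma$ depends only on $(d,z,\delta)$.

\emph{The constant $\gamma$.} We may compute it from any example. Take $W=n^{-1}\sum_{i=1}^n\zeta_i\zeta_i'$ with independent $\zeta_i\sim N(0,I)$. This matrix has moments $(0,1/n)$ at scale $1/n$, by the Gaussian covariance formula and \eqref{eq:fourth}. Hotelling's identity says that $X'W^{-1}X$ is distributed as $n\|X\|^2/\chi^2_{n-d+1}$, with an independent denominator. Indeed, given $X$ we may rotate it to the first axis, and $n/(W^{-1})_{11}$ is the residual sum of squares from regressing the first coordinate of the $\zeta_i$ on the other $d-1$. The variable $Y=\chi^2_{n-d+1}/n-1$ has
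\[
EY=-(d-1)/n,\qquad EY^2=2/n+O(n^{-2}),\qquad E|Y|^3=O(n^{-3/2}).
\]
The same Taylor bound, now in one variable, gives
\[
P(X'W^{-1}X\le z)=EG(z+zY)=G(z)+\frac{z^2G''(z)-(d-1)zG'(z)}{n}+o(n^{-1}).
\]
Comparison with \eqref{eq:universal} shows that $\gamma=z^2G''(z)-(d-1)zG'(z)$.

\emph{The linear term.} Let $p(\delta)=\int_{\|y\|^2\le z}\phi(y-\delta)\,dy=G_{d,\|\delta\|^2}(z)$, and let a dot denote $\partial/\partial\lambda$. Differentiating \eqref{eq:psi} once,
\begin{align*}
\Psi_1(J)&=\tfrac12\int_{\|y\|^2\le z}\left[\tr J-(y-\delta)'Jy\right]\phi(y-\delta)\,dy\\
&=-\tfrac12\tr(J\nabla^2p)-\tfrac12\delta'J\nabla p
=-\dot G\tr J-(\dot G+2\ddot G)\,\delta'J\delta .
\end{align*}
The standard recurrences $2\dot G_{d,\lambda}=G_{d+2,\lambda}-G_{d,\lambda}=-2G'_{d+2,\lambda}$ show that the coefficient of $\delta'J\delta$ is $-\dot G_{d+2,\lambda}(z)=G'_{d+4,\lambda}(z)$. Moreover $\Psi(aI)=G(az)$, so $\Psi_1(I)=zG'(z)$. These two facts identify $\Psi_1$ with $L$ in \eqref{eq:L}.
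\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b and~\ref{thm:main}c]
After the normalization $\Omega=I$ we have $dF_{OLS}=X'\Oh^{-1}X$ with $X=Z+\delta$. Take $S$ from Lemma~\ref{lem:decouple} and put $\eta=M^{1/2}/T=o(b)$. The matrices $S$ and $S_\pm=S\pm\eta I$ differ from $\Oh$ by $o(\eps)$ in $L^3$, so they have the moments in Proposition~\ref{prop:moments}. Markov's inequality, with powers $2q+2$ and $3$, gives
\[
P(\|\Oh-S\|>\eta)=O(M^{-q-1})=o(\eps),\qquad P(\|S-I\|>1/2)=o(\eps).
\]
Outside these two events, and once $\eta<1/2$, we have $0\prec S_-\preceq\Oh\preceq S_+$ in the positive definite order. Inversion reverses this order, so
\[
P(X'S_-^{-1}X\le z)-o(\eps)\le P_\delta(dF_{OLS}\le z)\le P(X'S_+^{-1}X\le z)+o(\eps).
\]
The vector $X\sim N(\delta,V)$ is independent of $S_\pm$, and its law is within $O(\|V-I\|)=o(\eps)$ of $N(\delta,I)$ in total variation. By Proposition~\ref{prop:compare}, both bounds equal
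\[
G(z)+c_2b\left[z^2G''(z)-(d-1)zG'(z)\right]-c_1b\,zG'(z)-M^{-q}g_qL(H_q)+o(\eps),
\]
uniformly on the sphere. Together with \eqref{eq:L} and \eqref{eq:fsb}, this is part (c). If $\delta$ is uniform on the sphere, then $E[\delta\delta']=(\lambda/d)I$, so \eqref{eq:direction} averages to zero. This is part (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}a]
For the white noise $u_t=\sqrt T\,[B_d(t/T)-B_d((t-1)/T)]$, the estimator $\Oh$ is the $T$th Riemann sum of $Q_d(b)$. With $b$ fixed, these sums converge in $L^2$, because the step functions $TA_{\lceil Tx\rceil,\lceil Ty\rceil}$ converge uniformly. By \eqref{eq:fourth} applied to their differences, they also converge in $L^4$. Choose $T=T(b)\ge b^{-3}$ so large that $\Oh$ is within $b^2$ of $Q_d(b)$ in $L^4$.

Every mother kernel has a right derivative at zero, so Assumption~\ref{as:kernel} holds with $q=1$. Here $H_1=0$ and $b\le\eps\le b+b^2$. By Proposition~\ref{prop:moments}, $Q_d(b)$ has moments $(c_1bI,c_2b)$ at scale $b$. It is a function of the bridge and hence independent of $B_d(1)$. Proposition~\ref{prop:compare} with $\delta=0$ completes the proof.
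\end{proof}

\section{Proof of Lemma~\ref{lem:sums} for Irregular Tails}\label{app:tails}

When the kernel has no integrable envelope, positivity of the Fourier transform of $\kappa^*$ controls the Riemann sums instead.

\begin{proof}[Proof of Lemma~\ref{lem:sums} under Assumption~\ref{as:kernel}(ii)]
Let $x_1,x_2$ be independent and uniform on $(0,1)$, and put $Y=(x_1-x_2)/b$ and $Y_0=(\lceil Tx_1\rceil-\lceil Tx_2\rceil)/M$. Then $Y=Y_0+\nu/M$, where $\nu$ is symmetric, $|\nu|\le1$, and $\nu$ is independent of $Y_0$. The four quantities in the lemma are
\[
E\kappa(Y_0),\qquad E\kappa(Y_0)^2,\qquad E\big[E(\kappa(Y_0)\mid x_1)^2\big],\qquad E[\kappa(Y_0+1/M)-\kappa(Y_0)]^2 .
\]
With $Y$ in place of $Y_0$, the first three are $c_1b+o(b)$, $c_2b+o(b)$, and $O(b^2)$. This is because $Y$ has density $b(1-b|x|)_+$ and the integrals of $\kappa$ over intervals are bounded. It therefore suffices to show that
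\begin{equation}\label{eq:round}
E\sup_{|y|\le1/M}|\kappa(Y_0+y)-\kappa(Y_0)|^2=o(M^{-q}),\qquad E[\kappa(Y_0)-\kappa(Y)]=o(M^{-q}).
\end{equation}
By linearity we may replace $\kappa$ in \eqref{eq:round} by $f=\kappa^*(\cdot)$ or $f=\kappa^*(r\,\cdot)$. Then $f(x)=E\cos(\omega x)$ for a random variable $\omega$ with a density, taken independent of $\nu$, and $(1-f(x))/|x|^q$ has a finite limit $g$. Fatou's lemma shows that $q\le2$, and that $E\omega^2<\infty$ if $q=2$.

If $q=2$, then $f'$ and $f''$ are bounded and vanish at infinity, by the Riemann--Lebesgue lemma. Since $|Y_0|\to\infty$ in probability and $E\nu=0$, Taylor's theorem gives \eqref{eq:round}.

If $q=1$, the first claim follows by taking $a=M^{1/4}$ in
\[
|f(x+y)-f(x)|\le E|\exp(i\omega y)-1|\le a|y|+\{2P(|\omega|>a)(1-f(y))\}^{1/2}.
\]
For the second, note that
\[
\psi(h)=M\,E\big[f(h/M)-f((h+\nu)/M)\big]=M\,E\big[\cos(\omega h/M)\{1-\cos(\omega\nu/M)\}\big]
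\]
is the autocovariance of a stationary sequence. Let $\sigma_n^2$ be the variance of an average of $n$ consecutive terms, so that $\sigma_T^2=M\,E[f(Y_0)-f(Y)]$. Splitting into blocks of length $n$ gives $\sigma_T\le\sigma_n+(n/T)\sigma_1$. As $M\to\infty$, $\psi(h)\to g\,E(|h+\nu|-|h|)$, which is zero for $h\ne0$ and at most $g$ for $h=0$. Hence $\limsup\sigma_T^2\le g/n$ for every $n$, and $\sigma_T^2\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}b can fail if both (i) and (ii) are dropped from Assumption~\ref{as:kernel}. The kernel $f_0(x)=\int_1^2(1-|x|/a)_+\,da$ is linear on $[0,1]$, and its Fourier transform exceeds a positive multiple of $(1+\omega^2)^{-1}$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, zero on $[-1,1]$, and one outside $[-2,2]$. For large, rapidly increasing integers $M_n$ and $b_n=M_n^{-3}$, put
\[
\kappa^*(x)=f_0(x)+\sum_{n\ge1}\chi(x/n)\,b_n\exp(-b_n^2x^2)\cos(2\pi M_nx).
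\]
Without its cutoff, the $n$th summand has a nonnegative transform, and two integrations by parts show that the cutoff changes it by $O(nM_n^{-1}(1+\omega^2)^{-1})$. That summand has $L^2$ norm $O(b_n^{1/2})$, and its integrals against $x$ over intervals are $O(M_n^{-1})$. So $\kappa^*$ is a mother kernel, and $\kappa(x)=2\kappa^*(x)-\kappa^*(2x)$ equals one near zero.

Take white noise, $q=3$, and $(b,M)=(b_n,M_n)$, so that $\eps=2b$. The terms before the $n$th have an envelope, so for $M_n$ large enough they satisfy the relations of Lemma~\ref{lem:sums} to within $b/n$. The later terms are uniformly $o(b)$. The $n$th term is uniformly $O(b)$, so it does not disturb the last three relations. However, its cosines equal one at every point $h/M$, and it adds at least $b/3$ to $\e'K\e$ for large $n$. The proof above then gives the expansion with $c_1b$ replaced by $\e'K\e\ge(c_1+1/4)b$.
\end{remark}

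\end{document}
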